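# A Short Proof of FDR Control for a Corrected KI-LAND, with Counterexamples to the Original Statement

Claude

*Autonomous unpublished manuscript*

## Abstract

KI-LAND (Wang et al. 2025) uses knockoffs to select a set of linear variables and a set of nonlinear variables in a partially linear model. Its main theorem asserts finite-sample control of the false discovery rate (FDR) for both sets. We show that the theorem is false as stated: for suitable discrete covariates and deterministic tuning parameters, the FDR of the linear set is arbitrarily close to one. We then prove a corrected theorem. With exact knockoffs and symmetric fitting, and with only variables of no effect counted as false discoveries, control holds for the original nonlinear set and for a modified linear set, at every sample size and dimension. The proof is a few lines long and uses no earlier FDR theorem. It replaces the usual martingale, or the usual family of leave-one-out thresholds, by one shifted threshold, and it gives an exact formula for the FDR.

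## Introduction

Fitting a partially linear model requires deciding which covariates act linearly, which act nonlinearly, and which do not act at all. The LAND estimator of Zhang, Cheng, and Liu (2011) makes these decisions by penalizing the two parts of each additive component separately. Knockoffs (Barber and Candès 2015; Candès et al. 2018) turn selection methods of this kind into procedures with FDR control, and Dai, Lyu, and Li (2023) combined them with subsampling for additive models. KI-LAND (Wang et al. 2025) joins these ideas. It runs one knockoff filter on the linear parts and another on the nonlinear parts, and calls a variable linear if it passes only the first. Theorem 1 of that paper asserts FDR control for the resulting linear and nonlinear sets.

There are two standard proofs that a knockoff filter controls the FDR. Both first bound the false discovery proportion by $qV_+/(1+V_-)$, where $V_\pm$ count the positive and negative null statistics beyond the threshold. Barber and Candès (2015) then use a reverse supermartingale, optional stopping and a binomial calculation. Barber, Candès, and Samworth (2020) give the simplest earlier proof that we know. They introduce a threshold for each coordinate, flip one sign at a time, and prove a separate lemma comparing the thresholds.

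Our proof takes the single flip from the second argument. Soloff (2026) also uses a flip to reduce an error bound to a deterministic sum, for a different filter and the boundary FDR. Döhler, Durand, and Roquain (2017) use related leave-one-out manipulations for discrete p-values. What we add is that every flip producing a discovery leads to the same explicit threshold, whose defining inequality is the desired bound. Neither the ratio $V_+/(1+V_-)$ nor a pairwise comparison of thresholds is needed.

The theorem of Wang et al. cannot be proved as printed, because its linear set is the difference of two selected sets. It is known that deleting discoveries can inflate the FDR (Finner and Roters 2001; Katsevich, Sabatti, and Bogomolov 2023), and we show that this happens for KI-LAND itself. Our contributions are as follows.

i) *A short proof of the corrected theorem.* With exact knockoffs and symmetric fitting, both filters of KI-LAND control false selections of variables with no effect. So does the linear set, once the deletion is made symmetrically and before thresholding.

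ii) *Proofs that the corrections are needed.* For suitable tuning parameters, the original linear set violates the claimed bound. The nonlinear set also violates it if linear variables count as false discoveries. For continuous covariates and Gaussian noise, no rule can usefully test which linear coefficients vanish.

We do not treat the separate power theorem of Wang et al. (2025).

## Methodology

### Problem Setup

We observe $n$ independent copies of $(\mathbf x,y)$, where $\mathbf x\in[0,1]^d$ and

$$y=b+\sum_{j=1}^d g_j(x_j)+\varepsilon,\qquad g_j(x)=\beta_j\left(x-\tfrac12\right)+h_j(x). \tag{1}$$

The noise $\varepsilon$ is independent of $\mathbf x$. Each $h_j$ belongs to the Hilbert space $\mathcal H_1$ of second-order Sobolev functions on $[0,1]$ with $\int h=\int h'=0$, normed by $\|h\|=\|h''\|_2$. In particular,

$$h_j(0)=h_j(1),\qquad \beta_j=g_j(1)-g_j(0). \tag{2}$$

Up to a constant, every second-order Sobolev function has the form of $g_j$.

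Three null sets will occur:

$$\mathcal S_0^L=\{j:\beta_j=0\},\qquad \mathcal S_0^N=\{j:h_j=0\},\qquad \mathcal I_O=\mathcal S_0^L\cap\mathcal S_0^N .$$

The variables in $\mathcal I_O$ have no effect. Proposition 1 of Wang et al. (2025) takes $\mathcal S_0^L$ as the linear nulls. It describes the nonlinear nulls by $g_j=0$, which literally means $\mathcal I_O$, although the context suggests $\mathcal S_0^N$. We settle both readings.

### Knockoff Variable Construction

Each observation is extended to $\mathbf z=(\mathbf x,\tilde{\mathbf x})\in[0,1]^{2d}$, and the pairs $(\mathbf z_i,y_i)$ are i.i.d. The knockoffs are *exact* if $y\perp\!\!\!\perp\tilde{\mathbf x}\mid\mathbf x$ and, for every $j$, exchanging $x_j$ with $\tilde x_j$ preserves the law of $\mathbf z$ (Candès et al. 2018).

### Model Setup

For a subsample $I$ of size $M=\lfloor n/2\rfloor$, put

$$\mathcal L_I(b,\beta,h)=\frac1M\sum_{i\in I}\Big[y_i-b-\sum_{l=1}^{2d}\big\{\beta_l(z_{il}-\tfrac12)+h_l(z_{il})\big\}\Big]^2 .$$

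A pilot fit $(\tilde b,\tilde\beta,\tilde h)$ minimizes

$$\mathcal L_I+\lambda\sum_l\|h_l\|^2. \tag{3}$$

The LAND fit $(\hat b,\hat\beta,\hat h)$ then minimizes

$$\mathcal L_I+\lambda_1\sum_l\frac{|\beta_l|}{|\tilde\beta_l|^{\alpha}}+\lambda_2\sum_l\frac{\|h_l\|}{\|\tilde h_l\|_2^{\gamma}}, \tag{4}$$

where $\alpha,\gamma\ge 3/2$. An infinite weight forces its component to vanish.

For computation, Wang et al. replace $\lambda_2\|h_l\|$ by $\tau_0\|h_l\|^2/\theta_l+\tau_1\theta_l$. The minimum over $\theta_l\ge0$ is $2\sqrt{\tau_0\tau_1}\,\|h_l\|$, attained at $\theta_l=\sqrt{\tau_0/\tau_1}\,\|h_l\|$. Thus the two forms select the same components when $\lambda_2=2\sqrt{\tau_0\tau_1}$.

### KI-LAND

Draw subsamples $I_1,\dots,I_U$ uniformly, independently of each other and of the data. Let $\Pi_l^L$ and $\Pi_l^N$ be the fractions of them on which $\hat\beta_l\ne0$ and $\hat h_l\ne0$, respectively. The knockoff statistics are

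$$\Delta_j^L=\Pi_j^L-\Pi_{j+d}^L,\qquad \Delta_j^N=\Pi_j^N-\Pi_{j+d}^N,\qquad 1\le j\le d .$$

Fix $q\in(0,1)$ and $a\in\{0,1/q\}$. For $w\in\mathbb R^d$, write $P_w(t)=\#\{j:w_j\ge t\}$ and $N_w(t)=\#\{j:w_j\le-t\}$. The filter is

$$T(w)=\min\{t:\ 1+N_w(t)\le q\,(P_w(t)+a)\},\qquad R(w)=\{j:w_j\ge T(w)\}. \tag{5}$$

Throughout, $t$ ranges over the nonzero values of $|w_1|,\dots,|w_d|$, and $\min\emptyset=\infty$. Taking $a=0$ gives the knockoff+ threshold, and taking $a=1/q$ gives the ordinary knockoff threshold. These are (18) and (17) of Wang et al. (2025).

KI-LAND forms

$$\hat{\mathcal S}^L=R(\Delta^L),\qquad \hat{\mathcal I}_N=R(\Delta^N),\qquad \hat{\mathcal I}_L=\hat{\mathcal S}^L\setminus\hat{\mathcal I}_N$$

and reports the last two sets. Our correction keeps $\hat{\mathcal I}_N$ and replaces $\hat{\mathcal I}_L$ by

$$\hat{\mathcal I}_L^*=R(\Delta^*),\qquad \Delta_j^*=\Delta_j^L\,\mathbf 1\{\Delta_j^N=0\}. \tag{6}$$

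This requires no further fitting.

## Theoretical Analysis

We first state the corrected theorem and then the results showing why it differs from the original. Complete proofs are in the Appendix.

### FDR Analysis

**Assumption 1** (Exact knockoffs). *The knockoffs are exact.*

**Assumption 2** (Symmetric fitting). *For each $j$, exchanging columns $j$ and $j+d$ of the data exchanges entries $j$ and $j+d$ of both $\Pi^L$ and $\Pi^N$ and leaves the others unchanged. For a randomized implementation, this is required in joint distribution given the data.*

**Remark 1.** Assumption 1 is the definition of knockoffs used by Wang et al. Assumption 2 holds when the tuning parameters are fixed and the minimizers are unique, since (3) and (4) treat all columns alike. Any other implementation, including cross-validation, can be made to satisfy it: exchange each pair of columns according to an independent fair coin before fitting, and restore the labels afterwards.

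Let $F_jw$ denote $w$ with the sign of its $j$th entry reversed. The first lemma is the usual swap argument of Candès et al. (2018).

**Lemma 1** (Null symmetry). *Under Assumptions 1 and 2, $(F_j\Delta^L,F_j\Delta^N)\overset d=(\Delta^L,\Delta^N)$ for every $j\in\mathcal I_O$.*

The second lemma is deterministic and is the key step. We use the convention $0/0=0$.

**Lemma 2** (One threshold for all flips). *For $w\in\mathbb R^d$, define*

$$\tau=\tau(w)=\min\{t:\ N_w(t)\le q\,(P_w(t)+1+a)\}. \tag{7}$$

*Then, for every $j$,*

$$\frac{\mathbf 1\{j\in R(F_jw)\}}{|R(F_jw)|+a}=\frac{\mathbf 1\{w_j\le-\tau\}}{P_w(\tau)+1+a}.$$

For a selected set $\hat{\mathcal S}$ and a null set $\mathcal S_0$, put

$$\mathrm{FDR}_a(\hat{\mathcal S};\mathcal S_0)=\mathbb E\,\frac{|\hat{\mathcal S}\cap\mathcal S_0|}{|\hat{\mathcal S}|+a}.$$

This is the FDR when $a=0$ and the modified FDR (mFDR) when $a=1/q$. We always use the same $a$ in the error rate and in the filter.

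**Proposition 1** (Exact formula). *Let $W$ be a random vector with $F_jW\overset d=W$ for every $j\in\mathcal S_0$, and let $\tau=\tau(W)$. Then*

$$\mathrm{FDR}_a(R(W);\mathcal S_0)=\mathbb E\,\frac{\#\{j\in\mathcal S_0:W_j\le-\tau\}}{P_W(\tau)+1+a}\le q .$$

**Theorem 1** (FDR control). *Suppose Assumptions 1 and 2 hold. For all $n\ge2$, $d\ge1$, $U\ge1$, $q\in(0,1)$ and $a\in\{0,1/q\}$,*

$$\mathrm{FDR}_a(\hat{\mathcal S};\mathcal I_O)\le q\qquad\text{for each }\hat{\mathcal S}\in\{\hat{\mathcal S}^L,\ \hat{\mathcal I}_N,\ \hat{\mathcal I}_L^*\}.$$

*Moreover, $\hat{\mathcal I}_L^*$ and $\hat{\mathcal I}_N$ are disjoint.*

**Remark 2.** Under the literal reading of the nonlinear nulls, Theorem 1 contains the original claim about $\hat{\mathcal I}_N$ in full, for both thresholds. It needs no irrepresentability condition and no Gaussian noise. Ties and zeros among the statistics are allowed.

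### Counterexample Analysis

**Theorem 2** (Failure of the original statement). *Fix $q,\eta\in(0,1)$, $U\ge1$, $\alpha,\gamma\ge3/2$ and $a\in\{0,1/q\}$. For each inequality below, there is a model (1) in which it holds for all sufficiently large $n$, with deterministic positive tuning parameters depending on $n$:*

*i) $\mathrm{FDR}_a(\hat{\mathcal I}_L;\mathcal I_O)>1-\eta$;*

*ii) $\mathrm{FDR}_a(\hat{\mathcal I}_N;\mathcal S_0^N)>1-\eta$.*

*In both models the covariates are i.i.d. on $\{0,\frac12,1\}$, the noise is standard normal, and the knockoffs are exact. The conclusions hold for any choice of minimizers.*

**Remark 3.** A variable with no effect is null under every reading, so part i) refutes Theorem 1 of Wang et al. (2025), which places no restriction on tuning. The examples also respect the side conditions of that paper's lemmas: the Gaussian noise splits into two parts, and no nonconstant function of one covariate is a sum of functions of the others. By Proposition 1, part ii) shows that Lemma 1 does not extend to sign flips of $\Delta^N$ on $\mathcal S_0^N$. Theorem 2 makes no claim about cross-validated tuning.

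The next result applies to every selection rule, however it is tuned. Its argument is of the kind introduced by Bahadur and Savage (1956).

**Proposition 2** (Linear coefficients cannot be tested). *Fix $n$, $d$, a covariate law with $\mathbb P(x_j=1)=0$ for all $j$, and noise $\mathcal N(0,\sigma^2)$ with $\sigma>0$. Suppose a possibly randomized rule satisfies $\mathrm{FDR}_0(\hat{\mathcal S};\mathcal S_0^L)\le q$ for every regression function in (1). Then $\mathbb P(\hat{\mathcal S}\ne\emptyset)\le q$ for every such regression function, however strong the signal.*

## Conclusion

One shifted threshold gives an exact expression for the error rate of the knockoff filter, and the bound $q$ follows from the definition of that threshold. With exact knockoffs and symmetric fitting, this controls false selections of variables with no effect in the nonlinear set of KI-LAND and in the corrected linear set (6). The original linear set has no such guarantee for general tuning. Theorem 1 does not certify the labels "linear" and "nonlinear", and the power of (6) remains to be studied.

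## Appendix

Part A is the entire proof of Theorem 1. Parts B and C prove the negative results.

### A. Proof of FDR Control

*Proof of Lemma 1.* The noise is a function of $(\mathbf x,y)$, so it is independent of $\tilde{\mathbf x}$ given $\mathbf x$. It is also independent of $\mathbf x$, and hence of $\mathbf z$. Exchanging columns $j$ and $j+d$ therefore preserves the law of $(\mathbf z_i,\varepsilon_i)_{i\le n}$. Since $g_j=0$, the exchange does not alter the responses in (1), so it preserves the law of $(\mathbf z_i,y_i)_{i\le n}$. By Assumption 2, its effect on the statistics is to apply $F_j$ to both $\Delta^L$ and $\Delta^N$. ∎

*Proof of Lemma 2.* If $w_j\ge0$, both sides vanish. Suppose $w_j<0$. The flip preserves the candidate thresholds. At each $t\le|w_j|$, it lowers $N_w(t)$ by one and raises $P_w(t)$ by one, so the inequality in (5) for $F_jw$ is exactly the inequality in (7) for $w$. Hence $T(F_jw)\le|w_j|$ if and only if $\tau\le|w_j|$. In that case $T(F_jw)=\tau$ and $|R(F_jw)|=P_w(\tau)+1$. ∎

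*Proof of Proposition 1.* Replace $W$ by $F_jW$ in the contribution of index $j$ to the error rate, and apply Lemma 2:

$$\mathrm{FDR}_a(R(W);\mathcal S_0)
=\sum_{j\in\mathcal S_0}\mathbb E\,\frac{\mathbf 1\{j\in R(F_jW)\}}{|R(F_jW)|+a}
=\mathbb E\,\frac{\#\{j\in\mathcal S_0:W_j\le-\tau\}}{P_W(\tau)+1+a}.$$

The last numerator is at most $N_W(\tau)$. The fraction is therefore at most $q$ by (7) if $\tau<\infty$, and it is zero otherwise. ∎

*Proof of Theorem 1.* The event $\{\Delta_j^N=0\}$ is unchanged by a sign flip. By Lemma 1, each of $\Delta^L$, $\Delta^N$ and $\Delta^*$ thus satisfies the hypothesis of Proposition 1 with $\mathcal S_0=\mathcal I_O$. Finally, $\Delta_j^N>0$ on $\hat{\mathcal I}_N$, whereas $\Delta_j^N=0$ on $\hat{\mathcal I}_L^*$. ∎

### B. Proof of Theorem 2

In this part $d$ and $U$ are fixed while $M\to\infty$. We begin with a standard type of adaptive lasso calculation (compare Zou 2006).

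**Lemma 3.** *Let $f$ be a bounded random vector of fixed dimension with $\mathbb E ff^\top=\mathrm{Id}$. Let $y=\theta^\top f+e$, where $\mathbb E e^2<\infty$ and $\mathbb E\,ef=0$. Given $M$ independent copies, let $\hat\theta$ minimize*

$$\frac1M\sum_i(y_i-\vartheta^\top f_i)^2+2\sum_k p_k|\vartheta_k|$$

*over $\vartheta$. The weights $p_k\in[0,\infty]$ may depend on the data, and $p_k=o_P(1)$ whenever $\theta_k\neq0$. With $\xi=M^{-1/2}\sum_i e_if_i$,*

$$\hat\theta_k\ne0\quad\Longleftrightarrow\quad\big|\sqrt M\,\theta_k+\xi_k+o_P(1)\big|>\sqrt M\,p_k .$$

*Proof.* The empirical Gram matrix is $G=\mathrm{Id}+O_P(M^{-1/2})$, and $\xi=O_P(1)$. Put $\delta=\hat\theta-\theta$. Comparing the objective at $\hat\theta$ and $\theta$ gives

$$\delta^\top G\delta\le2M^{-1/2}\xi^\top\delta+2\sum_{k:\theta_k\ne0}p_k|\theta_k|,$$

so $\delta=o_P(1)$.

Put $r=M^{-1/2}\xi-G\delta$. Optimality gives $r_k=p_k\operatorname{sign}\hat\theta_k$ if $\hat\theta_k\ne0$, and $|r_k|\le p_k$ otherwise. Thus $\hat\theta_k\ne0$ exactly when $|\hat\theta_k+r_k|>p_k$. Finally,

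$$\hat\theta+r=\theta+M^{-1/2}\xi-(G-\mathrm{Id})\delta,$$

and the last term is $o_P(M^{-1/2})$. ∎

**Reduction to finite dimension.** Let the coordinates of $\mathbf z$ be i.i.d., with positive mass at each of $0,\frac12,1$ and no mass elsewhere. Let $\varepsilon\sim\mathcal N(0,1)$ be independent of $\mathbf z$. The knockoffs are then exact.

The functional $h\mapsto h(\frac12)-h(0)$ is bounded and nonzero on $\mathcal H_1$. Let $h_*$ be the element of least norm at which it equals one. By (2), any $h\in\mathcal H_1$ agrees on the three design points, up to a constant, with $(h(\frac12)-h(0))h_*$. The latter has strictly smaller norm unless it equals $h$. Since the intercept is free, all fitted nonlinear components in (3) and (4) are multiples of $h_*$.

Let $\phi(z)$ and $\psi(z)$ be the centered, unit-variance versions of $z$ and $\mathbf 1\{z=\frac12\}$. On the design points, the fitted functions have the form

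$$b+\sum_{l=1}^{2d}\{b_l\phi(z_l)+c_l\psi(z_l)\},$$

and every such function can be represented using linear terms and $h_*$. The penalties in (3) and (4) become

$$\mu_0\sum_l c_l^2\qquad\text{and}\qquad 2\mu_1\sum_l\frac{|b_l|}{|\tilde b_l|^\alpha}+2\mu_2\sum_l\frac{|c_l|}{|\tilde c_l|^\gamma},$$

where $\mu_0,\mu_1,\mu_2$ are fixed positive multiples of $\lambda,\lambda_1,\lambda_2$.

Take $\mu_0=1/M$. Let $f$ list the features $1,\phi(z_l),\psi(z_l)$. Their population Gram matrix $\Gamma$ is positive definite. If $y=\theta^\top f+\varepsilon$, the normal equations for the pilot fit give

$$\sqrt M(\tilde\theta-\theta)=\Gamma^{-1}\xi+o_P(1),\qquad \xi=M^{-1/2}\sum_{i\in I}\varepsilon_if_i\ \overset d\longrightarrow\ \mathcal N(0,\Gamma). \tag{8}$$

**Proof of i).** Use the uniform law on the three points. Then $\Gamma=\mathrm{Id}$, since $\phi$ is odd and $\psi$ is even about $\frac12$. Take $d=m+s$ and

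$$y=\sum_{j=1}^m\{\phi(x_j)+\psi(x_j)\}+\varepsilon,\qquad \mu_1=M^{-(1+\alpha)/2},\qquad \mu_2=M^{-1/2}.$$

Thus $\mathcal I_O=\{m+1,\dots,d\}$. Write $\xi_{lu}=M^{-1/2}\sum_{i\in I_u}\varepsilon_i\phi(z_{il})$. By (8) and Lemma 3, the following hold on all $U$ subsamples with probability tending to one.

- For $l\le m$, both components are selected. Their pilot coefficients tend to one, so their weights tend to zero.
- For $m<l\le2d$, the nonlinear component is not selected. Its weight $p$ satisfies $\sqrt M\,p=|\tilde c_l|^{-\gamma}\to\infty$ in probability.
- For $m<l\le2d$, the linear component is selected on $I_u$ exactly when $|\xi_{lu}|>1$. Indeed, its weight satisfies $\sqrt M\,p=|\xi_{lu}+o_P(1)|^{-\alpha}$, and $\xi_{lu}$ has a continuous limit law.

Given the design and the subsamples, the $\xi_{lu}$ are jointly centered Gaussian. For $u\ne v$, we have $|I_u\cap I_v|/M\to\frac12$ in probability. Hence their conditional covariances satisfy

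$$\frac1M\sum_{i\in I_u\cap I_v}\phi(z_{il})\phi(z_{il'})\ \overset P\longrightarrow\ \mathbf 1\{l=l'\}\,\frac{1+\mathbf 1\{u=v\}}2 .$$

It follows that the frequencies $\Pi_l^L$, $l>m$, converge jointly in law to independent copies $K_l$ of

$$K=\frac1U\sum_{u=1}^U\mathbf 1\{|Z_u|>1\},$$

where $Z$ is a nondegenerate Gaussian vector. The law of $K$ depends only on $U$ and gives positive mass to both $0$ and $1$.

The frequencies take finitely many values, so the error rate converges to its value under their limit law. Under that law,

$$\Delta_j^N=\mathbf 1\{j\le m\},\qquad 
\Delta_j^L=\begin{cases}1-K_{j+d},&j\le m,\\ K_j-K_{j+d},&j>m.\end{cases}$$

Let $A$ and $V$ count the positive $\Delta_j^L$ with $j\le m$ and $j>m$, respectively. They are binomial with $m$ and $s$ trials, and their success probabilities are positive and depend only on $U$. At most $s$ entries of $\Delta^L$ are negative.

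On the event $A\ge(s+1)/q$, the smallest candidate threshold satisfies (5). Thus $\hat{\mathcal S}^L$ contains every index with $\Delta_j^L>0$. On this event also $m\ge1/q$, so $\hat{\mathcal I}_N=\{1,\dots,m\}$. Consequently $\hat{\mathcal I}_L$ consists of exactly $V$ indices, all in $\mathcal I_O$. For either value of $a$,

$$\lim_{n\to\infty}\mathrm{FDR}_a(\hat{\mathcal I}_L;\mathcal I_O)\ \ge\ \mathbb E\frac{V}{V+1/q}-\mathbb P\Big(A<\frac{s+1}q\Big).$$

Choosing first $s$ and then $m$ large makes the right side exceed $1-\eta$.

**Proof of ii).** Give $0,\frac12,1$ the probabilities $\frac12,\frac14,\frac14$. Then $\operatorname{Cov}(z,\mathbf 1\{z=\frac12\})=1/32$, so $\rho=\mathbb E\,\phi(z)\psi(z)\ne0$. Take

$$y=\sum_{j=1}^d\phi(x_j)+\varepsilon,\qquad \mu_1=M,\qquad \mu_2=M^{-\gamma/2-1/4}.$$

Every variable is linear, so $\mathcal S_0^N=\{1,\dots,d\}$.

By (8), $\tilde b_l=O_P(1)$, so every linear weight tends to infinity in probability. Comparison with the zero function bounds the mean squared LAND residual by $M^{-1}\sum_i y_i^2=O_P(1)$. The empirical inner product of the residual with each $\phi(z_l)$ is therefore $O_P(1)$. The optimality conditions force all $\hat b_l=0$ with probability tending to one.

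On this event, the remaining coefficients solve the weighted lasso problem with the orthonormal features $1,\psi(z_1),\dots,\psi(z_{2d})$. The population projection of $y$ onto these features has coefficient $\rho$ at each original variable and zero at each knockoff. The weights are

$$p_l=M^{-1/4}\,|\sqrt M\,\tilde c_l|^{-\gamma}.$$

By (8), $\sqrt M\,\tilde c_l$ has a nondegenerate normal limit. Hence $p_l\to0$ and $\sqrt M\,p_l\to\infty$ in probability.

Lemma 3 now shows that, with probability tending to one, every subsample selects all original nonlinear components and no knockoff components. Then $\Delta^N=(1,\dots,1)$, and $\hat{\mathcal I}_N=\{1,\dots,d\}$ provided $d\ge1/q$. The error rate tends to $d/(d+a)$, which exceeds $1-\eta$ for large $d$. ∎

### C. Proof of Proposition 2

Fix a regression function, and let $\mathbb P$ be the law of the data. For an integer $\nu\ge2$, let $\mathbb P_\nu$ be the law obtained by replacing each $g_j(x)$ with $g_j(x)-\beta_jx^\nu$ and absorbing constants into the intercept. By (2), all linear coefficients of the new model vanish. Every selection is then false, so $\mathbb P_\nu(\hat{\mathcal S}\ne\emptyset)\le q$.

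Given the covariates, the response vectors under the two laws are Gaussian with covariance $\sigma^2\mathrm{Id}$. Their $i$th means differ by $\sum_j\beta_jx_{ij}^\nu$, which tends to zero almost surely as $\nu\to\infty$. By dominated convergence, $\mathbb P_\nu\to\mathbb P$ in total variation. Hence $\mathbb P(\hat{\mathcal S}\ne\emptyset)\le q$. ∎
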